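# A Reflection Proof that Goal-Optimal Agents Encode Predictive World Models in POMDPs with Episodic Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Yadav (2026) showed that, in a POMDP with $\epsilon_h$-approximate resets, the choices of a $\delta$-goal-optimal agent on goals with $n$ trials determine a next-observation probability up to error $\epsilon_h+O(\delta/\sqrt n)+O(1/n)$. Their proof rests on a local limit theorem and a mean–median theorem for Poisson-binomial sums. We give a short, self-contained proof that needs neither: reflect the distribution of a waiting time and apply Hölder's inequality once. The argument keeps the same goals and estimator, gives explicit constants for every $n$, and removes a variance assumption made in the original proof.

## 1. Introduction

An agent that succeeds at many different tasks must know something about its environment. How much of that knowledge can be read from its decisions alone?

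Richens et al. (2025) answered this question for fully observed environments. They ask the agent to bet on whether an outcome will occur at most $r$ times or more than $r$ times in $n$ trials. The threshold at which the agent changes its bet reveals the probability of the outcome. Goyal and Yadav (2026, Theorem 4.1) carried this construction to partially observed environments, using episodic resets to repeat a trial after a given history.

The delicate part of their bound is the factor $\delta$ in front of $1/\sqrt n$. Chebyshev's inequality places the threshold within $O(\sqrt n)$ of the expected count, but the theorem requires $O(\delta\sqrt n+1)$. The original proof obtains this in two stages. A local limit theorem places the threshold near a median of the count, and a second theorem places that median near the mean.

In this work we replace both stages with one elementary calculation. Instead of counting successes in $n$ trials, we study the time needed to collect a given number of them.

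## 2. Our Contributions

**(i) An elementary proof.** We prove the extraction theorem using only Hölder's inequality and the first three moments of a geometric random variable. No normal approximation, Stirling estimate or result about medians is used.

**(ii) An explicit and uniform bound.** Theorem 4.4 covers every $n\ge1$, every $\delta<1$ and every value of the target probability $p$. For $\delta\le 2/3$ it gives
$$|\hat p-p|\le\epsilon_h+\frac{3\delta}{\sqrt n}+\frac1n .$$

## 3. Setup and Definitions

We work in the setting of Goyal and Yadav (2026) and recall the parts that the proof uses.

### 3.1. Environment

The environment is a POMDP with finite sets of states, actions and observations, and at least two actions. An observable history $h$ induces a belief $b(h)$, which is a distribution over hidden states.

Fix a history $h$, a probe action $a$ and an observation $o^\star$. Let $f(s)\in[0,1]$ be the probability that $o^\star$ is observed next when $a$ is taken in state $s$. The quantity to be recovered is the entry
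$$p:=K(h,a)(o^\star)=\sum_s b(h)(s)\,f(s)$$
of the **predictive kernel** $K$.

### 3.2. Episodic Resets and Valid Trials

In each episode the environment is reset and a fixed prelude policy tries to reproduce $h$. The episode is accepted, with positive probability, when it reproduces $h$ or a permitted approximation to it. A **valid trial** repeats episodes until one is accepted, then takes action $a$ and records the next observation. Different trials use separate, independent batches of episodes.

Let $Y_i$ indicate that trial $i$ records $o^\star$. Write $p_i=\Pr(Y_i=1)$ and $S_n=Y_1+\dots+Y_n$.

### 3.3. Goal-Optimality

A goal is a condition on the sequence of actions and observations. A goal-conditioned agent $\pi$ is **$\delta$-goal-optimal** if, for each goal $\psi$,
$$P(\pi\models\psi)\ge\max_{\pi'}P(\pi'\models\psi)-\delta. \tag{1}$$
We need (1) only for the $n+1$ switch goals below. As in the original proof, the agent makes a definite selection on each of them. Section 4.2.2 treats randomized selections.

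## 4. Main Results and Discussion

The following assumption, goals and estimator are those of Goyal and Yadav (2026).

**Assumption 4.1 (Approximate reset).** In every valid trial $i$, the belief $\hat b_i$ just before the probe action satisfies
$$TV(\hat b_i,b(h))\le\epsilon_h, \tag{2}$$
where $TV(b,b')=\sum_s\max\{b(s)-b'(s),0\}$ is the total variation distance.

**Definition 4.2 (Switch goal).** For $r\in\{0,\dots,n\}$, let
$$\Psi_{\le r}=\{S_n\le r\},\qquad \Psi_{>r}=\{S_n>r\}.$$
Fix distinct actions $a_\le$ and $a_>$. The switch goal at $r$ is achieved if the first action is $a_\le$ and $\Psi_{\le r}$ occurs, or if the first action is $a_>$ and $\Psi_{>r}$ occurs. The agent *selects* $\Psi_{\le r}$ if its first action is $a_\le$, and selects $\Psi_{>r}$ otherwise. The trials then follow the fixed protocol of Section 3.2, so the law of $S_n$ depends neither on $r$ nor on the selection.

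**Definition 4.3 (Switch estimator).** Let $k^\star$ be the least $r$ at which the agent selects $\Psi_{\le r}$, and put $\hat p=k^\star/n$.

**Theorem 4.4 (Extraction under approximate resets).** *Let $n\ge1$ and $0\le\delta<1$. Suppose that Assumption 4.1 holds and that the agent is $\delta$-goal-optimal. Then $Y_1,\dots,Y_n$ are independent Bernoulli variables with $|p_i-p|\le\epsilon_h$, the index $k^\star$ exists, and*
$$|\hat p-p|\le\underbrace{\epsilon_h}_{\text{reset error}}+\underbrace{\sqrt{\frac5{1-\delta^2}}\;\frac{\delta}{\sqrt n}+\frac1n}_{\text{statistical error}}. \tag{3}$$

This is Theorem 4.1 of Goyal and Yadav (2026) with explicit constants. We outline the argument next and give it in full in Appendix A.

### 4.1. Strategy of the proof

A selected branch must have probability at least $(1-\delta)/2$. Hence both $\{S_n\ge k^\star\}$ and $\{S_n\le k^\star\}$ are at least this likely. Raising every $p_i$ to a common upper bound only makes the first event more likely, and the second event has the same form once we count failures. The theorem therefore reduces to a one-sided statement about a single coin.

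**Lemma 4.5.** *Let $X\sim\mathrm{Bin}(n,q)$ with $q\in[0,1]$, and let $0\le\delta<1$. If $k\in\{0,\dots,n\}$ satisfies $\Pr(X\ge k)\ge(1-\delta)/2$, then*
$$k\le nq+1+\delta\sqrt{\frac{5n}{1-\delta^2}}. \tag{4}$$

To prove the lemma, let $W$ be the time of the $k$-th success and put $Z=W-n-\frac12$. If $k>nq+1$, each positive value of $Z$ is at least as likely as its negative. Subtracting the left half of the distribution from the right half thus leaves nonnegative weights. Their total is at most $\delta$, and their odd moments are those of $Z$. Hölder's inequality gives
$$(\mathbb EZ)^3\le\delta^2\,\mathbb E[Z^3],$$
and substituting the moments of $W$ yields (4).

### 4.2. Distinction from the Original Proof

#### 4.2.1. What Is Removed

The bound on $|p_i-p|$ and the two inequalities at $k^\star$ are obtained as in Goyal and Yadav (2026). The rest of their argument needs three ingredients that ours does not.

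- **The local limit theorem.** They use it to bound the point probabilities of $S_n$ from below. We never estimate the size of a point probability. We only compare two of them, through an exact ratio.
- **The mean–median theorem.** They use it to obtain the $O(1/n)$ term. Here the fact that an integer median of a binomial lies within one of its mean is a consequence: apply Lemma 4.5 with $\delta=0$ to $X$ and $n-X$.
- **Non-degenerate variance.** Their proof assumes $\sum_i p_i(1-p_i)=\Theta(n)$. Bound (3) also holds for arbitrarily rare observations and for deterministic ones.

#### 4.2.2. What Else the Argument Covers

**Dependent trials.** Bound (3) needs only that $\Pr(Y_i=1\mid Y_1,\dots,Y_{i-1})$ lie within $\epsilon_h$ of $p$. The coupling in Step 3 of the proof works unchanged with this conditional probability in place of $p_i$.

**Randomized agents.** As in Cifuentes (2026), read off a branch that the agent selects with probability at least $1/2$. If that branch has probability $u<1/2$, the agent's regret is at least $(1-2u)/2$. Hence $u\ge(1-2\delta)/2$ in all cases, and for $\delta<1/2$ bound (3) holds with $2\delta$ in place of $\delta$.

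### 4.3. Why the Constant Must Grow as $\delta\to1$

The coefficient of $\delta/\sqrt n$ in (3) is bounded on every range $\delta\le\delta_0<1$. No proof can make it bounded on all of $[0,1)$.

To see this, take $p=1/2$, $\epsilon_h=0$ and $\delta=1-2^{1-n}$. Selecting $\Psi_{\le0}$ has regret $(1-2^{-n})-2^{-n}=\delta$, so a $\delta$-goal-optimal agent may do so. Then $\hat p=0$ and the error is $1/2$ for every $n$. The term $O(\delta/\sqrt n)$ in the original statement must therefore be read with $\delta$ bounded away from $1$.

## 5. Related Work

**World-model extraction.** Switch goals are due to Richens et al. (2025), who obtain the rate $O(\delta/\sqrt n)+O(1/n)$ in fully observed environments for small $\delta$ and large $n$. Cifuentes (2026) and Nayebi (2026) analyze these goals for randomized agents. Their bounds for these goals retain a term of order $1/\sqrt n$ at $\delta=0$, so they do not give (3). Other goal families lead to other guarantees. Examples are the width-two goals of Cifuentes (2026), the exact-count goals of Lu et al. (2026), and the reset-free goals of Goyal and Yadav (2027). Those results concern different estimators.

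**Binomial medians and quantiles.** The classical median bounds are found in Jogdeo and Samuels (1968) and Kaas and Buhrman (1980). Lemma 4.5 also follows, with a better constant, from the Gaussian comparison inequalities of Alfers and Dinges (1984) and Zubkov and Serov (2012). The latter's proof uses a beta integral, Stirling's formula and a sign analysis of several derivatives. Our contribution is the elementary route to the lemma.

**Reflection arguments.** Comparing a density with its mirror image is a standard way to order the mean, median and mode (Groeneveld and Meeden, 1977; van Zwet, 1979) and to determine the sign of odd moments (MacGillivray, 1981). Siegel (2001) uses the asymmetry of waiting times to bound medians of Bernoulli sums. Our reflection step is a discrete instance of these ideas. We have not seen it combined with Hölder's inequality, which is what produces the linear dependence on $\delta$.

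## 6. Conclusion

The accuracy of the switch estimator follows from one asymmetry of the waiting time for a biased coin. A coupling accounts for the reset error, and a single moment inequality accounts for both statistical terms. This proves the extraction theorem at its stated rate without any asymptotic argument.

## A. Appendix

### A.1. Proof of Theorem 4.4

**1. The trials.** The $Y_i$ are independent because they are determined by independent batches of episodes. Since $0\le f\le1$, (2) gives
$$|p_i-p|=\Big|\,\mathbb E\sum_s\big(\hat b_i(s)-b(h)(s)\big)f(s)\Big|\le\epsilon_h .$$

**2. The switch.** Suppose the agent selects a branch of probability $u$. It succeeds with probability at most $u$, while the other branch offers $1-u$. By (1), $u\ge(1-\delta)/2>0$. In particular the agent does not select the impossible branch $\Psi_{>n}$, so $k^\star$ exists. Its selections at $k^\star-1$ and at $k^\star$ give
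$$\Pr(S_n\ge k^\star)\ge\frac{1-\delta}2,\qquad \Pr(n-S_n\ge n-k^\star)\ge\frac{1-\delta}2, \tag{5}$$
where the first inequality is trivial if $k^\star=0$.

**3. Comparison with one coin.** Realize $Y_i$ as $\mathbb I\{U_i<p_i\}$, with $U_i$ independent and uniform on $[0,1)$. For $q=\min\{1,p+\epsilon_h\}$,
$$S_n\le\sum_{i=1}^n\mathbb I\{U_i<q\}\sim\mathrm{Bin}(n,q).$$
Write $B=1+\delta\sqrt{5n/(1-\delta^2)}$. The first inequality in (5) and Lemma 4.5 give
$$k^\star\le n(p+\epsilon_h)+B.$$
The same argument for the failure indicators $1-Y_i$, with $q=\min\{1,1-p+\epsilon_h\}$ and the second inequality in (5), gives
$$n-k^\star\le n(1-p+\epsilon_h)+B.$$
Thus $|k^\star-np|\le n\epsilon_h+B$. Dividing by $n$ proves (3). $\square$

### A.2. Proof of Lemma 4.5

We may assume $k>nq+1$, since otherwise (4) holds. Then $q<1$ because $k\le n$, and $q>0$ because $\Pr(X\ge k)>0$.

Continue tossing the coin beyond time $n$, and let $W$ be the time of the $k$-th success. Then $\{X\ge k\}=\{W\le n\}$, and
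$$w(t):=\Pr(W=t)=\binom{t-1}{k-1}q^k(1-q)^{t-k}\qquad(t\ge k),$$
with $w(t)=0$ for integers $t<k$.

**1. Reflection.** We claim that
$$w(n+1+j)\ge w(n-j)\qquad\text{for all integers }j\ge0. \tag{6}$$
Put $m=n-k+1$, so that $1\le m<(1-q)n$. If $j\ge m$, the right side of (6) is zero. If $j<m$, then
$$\frac{w(n+1+j)}{w(n-j)}=\prod_{i=-j}^{j}\frac{(1-q)(n+i)}{m+i}=\frac{(1-q)n}{m}\prod_{i=1}^{j}\frac{(1-q)^2n^2-(1-q)^2i^2}{m^2-i^2}.$$
The first equality telescopes the ratios $w(t+1)/w(t)=(1-q)t/(t-k+1)$, and the second pairs $i$ with $-i$. Every factor on the right is at least $1$, because $(1-q)n>m$ and $(1-q)i<i<m$. This proves (6).

**2. Hölder's inequality.** Let $Z=W-n-\frac12$. For $j\ge0$ put $x_j=j+\frac12$ and
$$\nu_j=\Pr(Z=x_j)-\Pr(Z=-x_j).$$
By (6), $\nu_j\ge0$. By hypothesis, $\sum_j\nu_j=1-2\Pr(X\ge k)\le\delta$. Since $x$ and $x^3$ are odd functions, Hölder's inequality gives
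$$(\mathbb EZ)^3=\Big(\sum_jx_j\nu_j\Big)^3\le\Big(\sum_j\nu_j\Big)^2\sum_jx_j^3\nu_j\le\delta^2\,\mathbb E[Z^3]. \tag{7}$$

**3. Substituting the moments.** The time $W$ is a sum of $k$ independent geometric variables, each with mean $1/q$, variance $(1-q)/q^2$ and third central moment $(1-q)(2-q)/q^3$. These three quantities add over independent summands, so
$$d:=\mathbb EZ=\frac{k-nq}{q}-\frac12>\frac1q-\frac12>0,\qquad v:=\operatorname{Var}Z=\frac{k(1-q)}{q^2}\le\frac n{q^2},$$
and
$$\mathbb E[Z^3]=d^3+3dv+\Big(\frac2q-1\Big)v\le d^3+5dv .$$
Insert this in (7) and divide by $d$ to obtain $(1-\delta^2)d^2\le5\delta^2v\le5\delta^2n/q^2$. Therefore
$$k-nq=\frac q2+qd\le\frac12+\delta\sqrt{\frac{5n}{1-\delta^2}},$$
which implies (4). $\square$
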